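# Sparse Identification for Stochastic Systems With General Observation Sequences and Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the identification of a sparse parameter vector in a stochastic feedback system when up to $m_n$ of the first $n$ records have been replaced by arbitrary values. Firstly, we construct an algorithm that thresholds a min–max trimmed estimate. Secondly, we prove that it finds the zero elements after finitely many observations under an excitation condition that, for $m_n=0$, follows from the Lai–Wei condition. For bounded regressors, the Lai–Wei condition itself allows any $m_n=o(\lambda_{\min}^n)$, with error $O\big(\sqrt{(\log R_n+m_n)/\lambda_{\min}^n}\big)$. Thirdly, an impossibility theorem for all algorithms shows that the dependence of our condition on $m_n$ is sharp. When the noise has $\gamma>2$ moments, the tolerable number of outliers is governed by sums of powers $\gamma/(\gamma-1)$ of the regressors, and it can far exceed $\lambda_{\min}^n$. Finally, we treat Hammerstein systems and find the exact order of the outlier threshold for a closed loop with vanishing excitation.

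**Index Terms.** Stochastic regression; sparse identification; set convergence; non-persistent excitation; adversarial outliers.

## I. Introduction

Estimating parameters from input–output data is a basic task in identification and adaptive control. Models often contain many candidate terms of which only a few are active. One then wants *set convergence*: the estimated set of zero elements should equal the true one from some finite time on. In a feedback system the regressors depend on past noise, so this has to be proved without independence or stationarity.

For clean data the theory is well developed. Let $\lambda_{\min}^n$ be the smallest eigenvalue of the information matrix and $R_n$ one plus its trace. Lai and Wei in [1] proved that least squares (LS) is strongly consistent if

$$\lambda_{\min}^n\to\infty,\qquad \log R_n=o(\lambda_{\min}^n)\quad\text{a.s.}\tag{1}$$

Zhao et al. in [2] obtained set convergence with a weighted $L_1$ penalty under a stronger condition, and Gan and Liu in [3] gave a distributed version. Wang and Zhu in [4], the work closest to ours, showed that thresholded LS achieves set convergence under (1), with error $O\big(\sqrt{\log R_n/\lambda_{\min}^n}\big)$.

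Corrupted data have been studied under other hypotheses. Lugosi and Mendelson in [5] and Oliveira and Resende in [6] obtained optimal dependence on the fraction of outliers for independent, identically distributed (i.i.d.) samples. Kanakeri and Mitra in [7] identified linear systems from independent trajectories. Kim and Lavaei in [8] and Ruwanpathirana and Tyagi in [9] analyzed robust estimators for specific classes of dynamics, and Guo and Zhang in [10] treated tampered binary observations under non-persistent excitation. In linear bandits, He et al. in [11] and Tani and Futami in [12] allow adaptive regressors but bound the total magnitude of the corruption.

Three gaps remain. Firstly, the guarantee in [4] is lost as soon as the number of outliers is unbounded, however slowly it grows (Remark 3). Secondly, to our knowledge no robust result covers the generality of [4]: unbounded adapted regressors, weak excitation, and noise with only $\gamma>2$ conditional moments. Thirdly, we know of no result that determines how many outliers such a system can tolerate.

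The contributions of this paper are the following.

1. We prove parameter and set convergence when $m_n$ records, including their regressors, are arbitrary and may depend on the whole trajectory (Theorems 1 and 2). The noise assumption is that of [4], and the case $m_n=0$ recovers its convergence conclusions and rate.
2. We show that the costs of feedback and corruption add, giving $\log R_n+m_n$ in the rate (Corollary 1). The main tool is a uniform bound on the large products of adapted regressors and heavy-tailed noise (Lemma 4).
3. We prove that neither the exponent $\gamma/(\gamma-1)$ nor the deletion constant $2$ in our condition can be lowered for any algorithm (Theorem 3). For bounded deterministic regressors and a range of budgets that includes $\sqrt n\le m_n\le n$, the condition is necessary and sufficient (Corollary 2).
4. For a closed loop with dither of size $k^{-a}$, we find that the outlier threshold has order $n^{1-a\gamma/(\gamma-1)}$, whereas $\lambda_{\min}^n$ has order $n^{1-2a}$.

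Section II states the problem and the algorithm. Section III contains the convergence and impossibility theorems and compares conditions. Section IV treats Hammerstein systems, Section V gives the closed-loop example, and Section VI concludes.

## II. Problem Formulation

### A. Some preliminaries

We work on a probability space $(\Omega,\mathcal F,\mathcal P)$ with a filtration $\{\mathcal F_k\}$. Conditional expectation and probability given $\mathcal F_k$ are written $\mathbb E_k$ and $\mathcal P_k$. The norm $\|\cdot\|$ is Euclidean, $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ denote minimum and maximum.

For $a\in\mathbb R^n$ with ordered entries $a_{(1)}\le\dots\le a_{(n)}$, a real $s\ge0$ and an integer $M\ge0$, put

$$\mathcal T_s(a)=\min_{A\subset[n],\,|A|\le s}\ \sum_{k\in[n]\setminus A}a_k,\qquad \mathcal S_M(a)=\sum_{i=M+1}^{n-M}a_{(i)}.$$

Empty sums are zero. We also write $\mathcal T_s(a_k)$ and $\mathcal S_M(a_k)$, with $k$ running over $[n]$.

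**Lemma 1.** If $a$ and $a'$ differ in at most $M$ entries, then $\mathcal T_{2M}(a')\le\mathcal S_M(a)\le-\mathcal T_{2M}(-a')$.

*Proof.* If $n\le2M$, take $A=[n]$. Otherwise sum $a_{(i)}\ge a'_{(i-M)}$ over $M<i\le n-M$ to get the first inequality. Changing signs gives the second. ∎

The next inequalities are standard.

**Lemma 2.** Let $Y_k$ be $\mathcal F_{k+1}$-measurable with $|Y_k|\le1$, let $\Gamma_k\in\mathcal F_{k+1}$, and let $\ell,t>0$.

(i) With probability at least $1-2e^{-\ell}$, for all $n$,
$$\Big|\sum_{k\le n}Y_k\Big|\le\sum_{k\le n}\big(|\mathbb E_kY_k|+\mathbb E_kY_k^2\big)+\ell.$$

(ii) Each of the two inequalities
$$\tfrac12\sum_{k\le n}\mathcal P_k(\Gamma_k)-\ell\ \le\ \sum_{k\le n}1_{\Gamma_k}\ \le\ 2\sum_{k\le n}\mathcal P_k(\Gamma_k)+\ell$$
holds for all $n$ with probability at least $1-e^{-\ell}$.

(iii) If $\sum_k\mathcal P_k(\Gamma_k)\le\mu$ a.s. for a constant $\mu>0$, then $\mathcal P(\sum_k1_{\Gamma_k}\ge t)\le(e\mu/t)^t$.

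*Proof.* Apply the maximal inequality for nonnegative supermartingales. For (i), use $e^y\le1+y+y^2$ on $[-1,1]$. For (ii) and (iii), use $\mathbb E_ke^{\lambda1_{\Gamma_k}}\le\exp\{(e^\lambda-1)\mathcal P_k(\Gamma_k)\}$ with $\lambda=\pm1$ and $\lambda=\log(t/\mu)$, respectively. Part (iii) is trivial for $t<\mu$. ∎

### B. Sparse identification algorithm

The system is

$$y_{k+1}=\varphi_k^T\theta+w_{k+1},\qquad k\ge1,\tag{2}$$

with regressor $\varphi_k\in\mathbb R^r$, noise $w_{k+1}$ and unknown $\theta\in\mathbb R^r$. Put

$$H^*=\{l:\theta(l)=0\},\qquad R_n=1+\sum_{k\le n}\|\varphi_k\|^2,\qquad \lambda_{\min}^n=\lambda_{\min}\Big(\sum_{k\le n}\varphi_k\varphi_k^T\Big).$$

The algorithm sees records $(\tilde\varphi_k,\tilde y_{k+1})$, some of which differ from $(\varphi_k,y_{k+1})$. At time $n$ it is also given integers $m_n\ge0$ and $L_n\ge1$, which bound the number of false records and $\log(R_n+m_n)$, respectively.

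Fix $q\in(1,2]$. For integers $L\ge1$ and $m\ge0$, define

$$D=L\vee m,\qquad b=\sqrt{D/m},\qquad \bar u=|u|\wedge b,$$

$$f(u)=\frac{u^2}{L}\wedge\frac{|u|^q}{m},\qquad z(u)=\operatorname{sgn}(u)\Big(\frac{\bar u}{L}\wedge\frac{\bar u^{\,q-1}}{m}\Big).\tag{3}$$

For $m=0$ this means $b=\infty$, $f(u)=u^2/L$ and $z(u)=u/L$. We write $b_n,f_n,z_n$ when $(L,m)=(L_n,m_n)$. We also use the grid
$$\mathcal G_L=\{x\in r^{-1}e^{-L}\mathbb Z^r:\|x\|\le1\},$$
which has at most $(3re^L)^r$ points.

---

**Algorithm 1: Trimmed Sparse Identification**

**Step 0 (Initialization).** Choose $q\in[\gamma/(\gamma-1),2]$, with $\gamma$ as in Assumption 1 below, and $\varepsilon\in(0,1]$.

**Step 1.** At time $n$, set $M_n=m_n+\lfloor\varepsilon m_n\rfloor$ and

$$\mathcal X_n=\Big\{x\in\mathcal G_{L_n}:\sum_{k\le n}f_n\big(|\tilde\varphi_k^Tx|\wedge b_n\big)\le9\Big\},$$

$$Q_n(\beta)=\max_{x\in\mathcal X_n}\mathcal S_{M_n}\Big(z_n(\tilde\varphi_k^Tx)\,(\tilde y_{k+1}-\tilde\varphi_k^T\beta)\Big).\tag{4}$$

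Let $\theta_{n+1}$ minimize $J_n(\beta)=\max_{i\le n}Q_i(\beta)$ over $\mathbb R^r$.

**Step 2.** Let $i_n$ be the largest $i\in[n]$ such that $J_n(\beta)\le i$ implies $\|\beta-\theta_{n+1}\|<1/i$. Put $i_n=1$ if there is none. With $\alpha_{n+1}=1/i_n$, output

$$\beta_{n+1}(l)=\theta_{n+1}(l)\,1\{|\theta_{n+1}(l)|\ge\alpha_{n+1}\},\qquad H_{n+1}=\{l:\beta_{n+1}(l)=0\}.$$

---

Since $0\in\mathcal X_n$, the function $J_n$ is nonnegative. It is also continuous and affine on each of finitely many polyhedra, so its minimum is attained. Ties are broken by any measurable rule.

**Remark 1.** Min–max estimation with trimmed statistics follows [5], [6], and the final thresholding follows [4]. The weights (3) adapt these ideas to arbitrary regressors. The choice $q=2$ needs no knowledge of $\gamma$, and the noise level is never used. Unlike the method of [4], Algorithm 1 is not recursive, and its grid grows exponentially with $r$.

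## III. Theoretical Properties of the Trimmed Identification Algorithm

Put $\kappa=2+3\varepsilon$, which can be arbitrarily close to $2$. We measure the excitation in a direction $v$ by

$$\Lambda_n(v)=\min_{|A|\le\kappa m_n}\ \sum_{k\in[n]\setminus A}\min\Big\{\frac{(\varphi_k^Tv)^2}{L_n},\ \frac{|\varphi_k^Tv|^q}{m_n}\Big\}=\mathcal T_{\kappa m_n}\big(f_n(\varphi_k^Tv)\big).\tag{5}$$

**Assumption 1.** The variables $\varphi_k$ and $w_k$ are $\mathcal F_k$-measurable, $\mathbb E_kw_{k+1}=0$, and $\sup_k\mathbb E_k|w_{k+1}|^\gamma<\infty$ a.s. for some $\gamma>2$.

**Assumption 2 (Outlier Budget).** Almost surely, $L_n\to\infty$ and, for all large $n$,

$$\#\{k\le n:(\tilde\varphi_k,\tilde y_{k+1})\ne(\varphi_k,y_{k+1})\}\le m_n,\qquad R_n+m_n\le e^{L_n}.\tag{6}$$

**Assumption 3 (Excitation).** Almost surely, $\sup_n\Lambda_n(v)=\infty$ for every $v\ne0$.

**Remark 2.** The false records, their times, and the numbers $m_n,L_n$ may be random and need not be adapted. If only outputs are falsified, $R_n$ is observed. Otherwise $L_n$ comes from a prior bound on the growth of the regressors.

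The convergence rate will be expressed through

$$\bar\Lambda_n=\max_{i\le n}\Lambda_i,\qquad \rho_n=\sup\{\|v\|:\bar\Lambda_n(v)\le1\}.$$

### A. Set and parameter convergence of estimates

We begin with elementary properties of (3). Let $p=q/(q-1)$, so that $2\le p\le\gamma$.

**Lemma 3.**

(a) $t^2f(u)\le f(tu)\le t^qf(u)$ for $0\le t\le1$.

(b) $|z(u)-z(u')|\le|u-u'|$ and $|f(\bar u)-f(\bar u')|\le2(|u|\vee|u'|)|u-u'|$.

(c) $\bar u^2/D\le f(\bar u)\le uz(u)$, and $uz(u)=f(u)$ for $|u|\le b$. If $m\ge1$, then $f(\bar u)\le f(b)=1/m$.

(d) $z(u)^2\le f(\bar u)/L$. If $m\ge1$, then $|z(u)|^p\le m^{1-p}f(\bar u)$.

*Proof.* Part (a) follows from $q\le2$. The function $z$ is odd, and on $[0,\infty)$ it is concave and nondecreasing with $0\le z(u)\le u$. Hence it is 1-Lipschitz. The identity $f(\bar u)=\bar u|z(u)|$ then gives the rest of (b) and the relations between $f$ and $uz(u)$ in (c).

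For $m\ge1$ we have $b\ge1$, so $\bar u^{2-q}\le b^2=D/m$. This gives $f(\bar u)\ge\bar u^2/D$, which is an equality for $m=0$. The value $f(b)=1/m$ is checked directly for $m\ge L$ and for $m<L$.

For (d), multiply $|z|\le\bar u/L$ and $|z|^{p-1}\le\bar u\,m^{1-p}$ by $|z|$. ∎

The next lemma handles budgets $m_n$ of order at most $L_n$. A union bound over the grid is too expensive in that range, because the noise has only polynomial tails. We use instead a much smaller family of predictable envelopes.

**Lemma 4.** Let Assumption 1 hold with $\mathbb E_k|w_{k+1}|^\gamma\le1$. Fix $\nu\in(1/\gamma,1/2)$ and $K\ge1$. There is a constant $C_0$ such that, almost surely, the following holds for all sufficiently large powers of two $N$. Whenever $j\in[N]$, $R_n\le e^N$, $\|x\|\le1$ and $\sum_{k\le n}\big((\varphi_k^Tx)^2\wedge1\big)\le Kj$, we have

$$\#\big\{k\le n:(|\varphi_k^Tx|\wedge1)\,|w_{k+1}|>C_0(N/j)^\nu\big\}<j/2.\tag{7}$$

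The proof combines the determinant argument of [1] with a normalization of the regressors similar to that in [11]. Encoding a sequence by its few exceptional rounds is a device from online learning [13].

*Proof.* Put $\delta=1\wedge\frac{\nu\gamma-1}{4}$ and $B=4rK/\delta$.

*Step 1: construction of the envelopes.* For each set $S\subset[5rN]$, divide time into consecutive epochs as follows, starting from $W_1=I$. For $k$ in epoch $i$, let

$$h_k^S=1\wedge\varphi_k^TW_i^{-1}\varphi_k,\qquad \psi_k=\frac{\varphi_k}{(1\vee\varphi_k^TW_i^{-1}\varphi_k)^{1/2}}.$$

The epoch ends at the first time its sum of $h_k^S$ is at least $B$. At that time put $G_i=B^{-1}\sum\psi_k\psi_k^T$, summed over the epoch, and

$$W_{i+1}=\begin{cases}(W_i+G_i)/3,& i\in S,\\[2pt] (W_i+G_i)/(1+\frac1{4r}),& i\notin S.\end{cases}$$

After epoch $5rN$, set $h_k^S=0$. Each $h_k^S$ is $\mathcal F_k$-measurable. An epoch has sum at most $B+1\le2B$, and $\psi_k^TW_i^{-1}\psi_k=h_k^S$. Therefore

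$$\sum_kh_k^S\le10rBN,\qquad 1\le\operatorname{tr}(W_i^{-1}G_i)\le2.\tag{8}$$

*Step 2: every $x$ has an envelope.* Fix a sample path and $j,n,x$ as in the statement. We claim that some $S$ with $|S|\le\delta j$ satisfies

$$(\varphi_k^Tx)^2\wedge1\le h_k^S\qquad\text{for all }k\le n.\tag{9}$$

The matrix $G_i$ depends on $S$ only through $S\cap[i-1]$. We may therefore define $S$ inductively: an epoch $i$ completed by time $n$ belongs to $S$ exactly when $x^TG_ix>1/(4r)$, and no other index belongs to $S$.

Suppose that $x^TW_ix\le1$, as is true for $i=1$. For $k$ in epoch $i$, the Cauchy–Schwarz inequality gives $(\varphi_k^Tx)^2\le\varphi_k^TW_i^{-1}\varphi_k$, and hence

$$(\psi_k^Tx)^2\le(\varphi_k^Tx)^2\wedge1\le h_k^S.\tag{10}$$

If the epoch is completed by time $n$, it follows that $x^TG_ix\le2$, and both update rules give $x^TW_{i+1}x\le1$. The induction thus continues. Summing (10) yields $|S|/(4r)\le Kj/B$, that is, $|S|\le\delta j$.

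It remains to check that the epochs are not exhausted by time $n$. Suppose $i^*$ of them are completed by then. By (8), $\det(W_i+G_i)\ge2\det W_i$. Also $W_{i^*+1}\preceq I+\sum_{k\le n}\varphi_k\varphi_k^T\preceq R_nI$. Consequently

$$i^*\big(\log2-\tfrac14\big)-r|S|\log3\le\log\det W_{i^*+1}\le rN.$$

Since $|S|\le N$, we get $i^*<5rN$. So (10) holds for all $k\le n$, which proves (9).

*Step 3: union bound.* Fix $j$ and a nonrandom $S$, and let $\tau=C_0(N/j)^\nu$. As $h_k^S\le1$ and $\gamma>2$,

$$\mathcal P_k\big((h_k^S)^{1/2}|w_{k+1}|>\tau\big)\le h_k^S\tau^{-\gamma}.$$

By (8) and Lemma 2(iii), the probability that at least $j/2$ of these events occur is at most

$$\big[20erBC_0^{-\gamma}(j/N)^{\nu\gamma-1}\big]^{j/2}\le\big[(20erBC_0^{-\gamma})^{1/2}(j/N)^{2\delta}\big]^j.$$

There are at most $(5erN/(\delta j))^{\delta j}$ sets $S$ with $|S|\le\delta j$. Choose $C_0$ so that $(5er/\delta)^\delta(20erBC_0^{-\gamma})^{1/2}\le\frac12$. By (9), the probability that (7) fails for some $j,n,x$ is at most

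$$\sum_{j\le N}2^{-j}(j/N)^{\delta j}\le N^{-\delta}\sum_{j\ge1}j2^{-j}=2N^{-\delta}.$$

This is summable over powers of two, and the Borel–Cantelli lemma completes the proof. ∎

**Lemma 5.** Under Assumption 1, almost surely there are finite $C_1(\omega)$ and $L^0(\omega)$ with the following property. Let $L\ge L^0$, $m\ge0$, $R_n+m\le e^L$ and $x\in\mathcal G_L$. Put $u_k=\varphi_k^Tx$, and suppose that $\sum_{k\le n}f(\bar u_k)\le10$. Then some $\xi\in\mathbb R^n$ differs from $(z(u_k)w_{k+1})_{k\le n}$ in at most $\varepsilon m$ entries and satisfies

$$\Big|\sum_{k\in[n]\setminus A}\xi_k\Big|\le C_1\qquad\text{whenever }|A|\le4m.\tag{11}$$

*Proof.* For an integer $\sigma\ge1$, consider $\sigma^{-1}w_{k+1}1\{\mathbb E_k|w_{k+1}|^\gamma\le\sigma^\gamma\}$. This is a martingale difference sequence, and on almost every path it equals $w_{k+1}/\sigma$ for all $k$ once $\sigma$ is large. Keeping the regressors unchanged, we may therefore assume $\mathbb E_k|w_{k+1}|^\gamma\le1$.

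Let $X_k=z(u_k)w_{k+1}$, and let $\hat X_k$ be its projection onto $[-1/D,1/D]$. Take $p'=2$ if $D=L$, and $p'=p$ otherwise. By Lemma 3(d),

$$\sum_{k\le n}\mathbb E_kX_k^2\le10/L,\qquad \sum_{k\le n}\mathbb E_k|X_k|^{p'}\le10D^{1-p'}.$$

We have $\mathbb E_kX_k=0$ and $|X_k-\hat X_k|\le D^{p'-1}|X_k|^{p'}$. With Markov's inequality, this gives

$$\sum_{k\le n}|\mathbb E_k\hat X_k|\le10,\qquad \sum_{k\le n}\mathcal P_k(|X_k|>t/D)\le10Dt^{-2}\quad(t\ge1).$$

Put $c_1=r+2$, $c_2=20+c_1$ and $t_1=\sqrt{40/\varepsilon}$. For each fixed $(L,m,x)$, apply Lemma 2(i) to $L\hat X_k$ and Lemma 2(ii) to the events above, with $\ell=c_1L$. For a given $L$ there are at most $(3r)^re^{(r+1)L}$ pairs $(m,x)$, so the failure probabilities are summable in $L$. Almost surely, for all large $L$ and all $m,n,x$ as in the statement,

$$\Big|\sum_{k\le n}\hat X_k\Big|\le c_2,\qquad \#\{k\le n:|X_k|>t/D\}\le20Dt^{-2}+c_1L\quad(t=1,t_1).\tag{12}$$

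Let $X_1^*\ge\dots\ge X_n^*$ be the ordered values of $|X_k|$. Define $\xi_k=\hat X_k$ at the indices of the $n\wedge\lfloor\varepsilon m\rfloor$ largest values, and $\xi_k=X_k$ elsewhere. For $|A|\le4m$,

$$\Big|\sum_{k\in[n]\setminus A}\xi_k\Big|\le c_2+4+\Sigma,\qquad \Sigma=\sum_{\varepsilon m<j\le n}(X_j^*-1/D)_+.$$

By (12) with $t=1$, only indices $j\le c_2D$ contribute to $\Sigma$. We bound $\Sigma$ in two cases.

*Case 1: $\varepsilon m\ge2c_1L$.* Here $D=m$, and (12) shows that at most $\varepsilon m$ values exceed $t_1/D$. Thus $\Sigma\le c_2t_1$.

*Case 2: $\varepsilon m<2c_1L$.* Let $N$ be the power of two in $[c_2D,2c_2D)$. Then $L\le N\le4c_1c_2L/\varepsilon$. Fix $j$ with $\varepsilon m<j\le n\wedge c_2D$, and put $a=\sqrt{N/j}\ge1$.

By Lemma 3(c), $\sum_{k\le n}\bar u_k^2\le10D$, and at most $10m$ indices have $|u_k|>b$. Hence

$$\#\{k\le n:\bar u_k>a\}\le\frac{10Dj}{N}<\frac j2,\qquad \sum_{k\le n}\big((u_k/a)^2\wedge1\big)\le j+10m\le\frac{11j}{\varepsilon}.$$

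Apply Lemma 4 to $x/a$, with $K=11/\varepsilon$ and any fixed $\nu\in(1/\gamma,1/2)$. If $\bar u_k\le a$, then

$$|X_k|\le\frac{\bar u_k|w_{k+1}|}{L}\le\frac aL\,(|u_k/a|\wedge1)\,|w_{k+1}|.$$

So fewer than $j$ indices violate $|X_k|\le C_0L^{-1}(N/j)^{1/2+\nu}$, and $X_j^*$ obeys this bound. Since $\nu<1/2$,

$$\Sigma\le\frac{C_0}{L}\sum_{j\le N}(N/j)^{1/2+\nu}\le\frac{C_0N}{(1/2-\nu)L}\le\frac{4c_1c_2C_0}{(1/2-\nu)\varepsilon}.$$

In both cases $\Sigma$ is bounded by a constant, which proves (11). ∎

The rest of the convergence analysis is deterministic.

**Proposition 1.** Under Assumptions 1 and 2, the following hold almost surely.

(i) $\sup_nJ_n(\theta)<\infty$.

(ii) For every $c\ge0$ there is a finite $C=C(c,\omega)\ge1$ such that, for all $n$ and $\beta$,

$$J_n(\beta)\le c\ \Longrightarrow\ \bar\Lambda_n(v)\le C,\qquad\text{where } v=\frac{\theta-\beta}{1\vee\|\theta-\beta\|}.$$

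*Proof.* Fix a path on which Lemma 5 and Assumption 2 hold. Choose $n_1$ such that (6) holds and $L_n\ge L^0$ for $n\ge n_1$. For $n<n_1$, the values $Q_n(\theta)$ are finite and $\Lambda_n(v)\le R_{n_1}$. It therefore suffices to bound $Q_n(\theta)$, and to bound $\Lambda_n(v)$ when $Q_n(\beta)\le c$, uniformly in $n\ge n_1$. We drop the subscript $n$ from $L,m,M,b,f,z$.

Let $F(x)=\sum_{k\le n}f(|\varphi_k^Tx|\wedge b)$. By Lemma 3(c) and (6), it differs by at most $1$ from the sum defining $\mathcal X_n$. Hence, for $x\in\mathcal G_L$,

$$F(x)\le8\ \Longrightarrow\ x\in\mathcal X_n\ \Longrightarrow\ F(x)\le10.\tag{13}$$

For $x\in\mathcal X_n$, take $\xi$ from Lemma 5. The vector inside $\mathcal S_M$ in (4) differs in at most $M$ entries from
$$\big(z(\varphi_k^Tx)\,\varphi_k^T(\theta-\beta)+\xi_k\big)_{k\le n}.$$
Since $2M\le4m$, Lemma 1 and (11) give $Q_n(\theta)\le C_1$. This proves (i).

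Now let $Q_n(\beta)\le c$ and put $u_k=\varphi_k^Tv$. Lemma 1, (11) and the positive homogeneity of $\mathcal T_{2M}$ give

$$\mathcal T_{2M}\big(z(\varphi_k^Tx)\,u_k\big)\le c+C_1\qquad\text{for all }x\in\mathcal X_n.\tag{14}$$

Put $t_0=\varepsilon/(c+C_1+1)\le1$. We claim that, for $0\le t\le t_0$,

$$F(tv)\le6\ \Longrightarrow\ \mathcal T_{2M}\big(tu_k\,z(tu_k)\big)\le\varepsilon.\tag{15}$$

To see this, round the coordinates of $tv$ toward zero to obtain $x\in\mathcal G_L$ with $\|x-tv\|\le e^{-L}\le1/R_n$. By Lemma 3(b),

$$F(x)\le F(tv)+2\le8,\qquad \sum_{k\le n}|z(\varphi_k^Tx)-z(tu_k)|\,|u_k|\le1.$$

Thus (13) and (14) yield $\mathcal T_{2M}(z(tu_k)u_k)\le c+C_1+1$. Multiplying by $t$ proves (15).

By Lemma 3(c), the conclusion of (15) implies $F(tv)\le\varepsilon+4\le5$. The continuous function $t\mapsto F(tv)$ therefore starts at $0$ and takes no value in $(5,6]$ on $[0,t_0]$. It follows that $F(t_0v)\le5$, so (15) applies at $t_0$.

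Let $A$ attain the minimum in (15) at $t_0$. All the terms are nonnegative, and each $k\notin A$ with $|t_0u_k|>b$ contributes at least $1/m$. There are thus at most $\varepsilon m$ such indices, and none if $m=0$. Adding them to $A$ gives a set of size at most $2M+\varepsilon m\le\kappa m$. Outside this set the terms equal $f(t_0u_k)$. Hence $\Lambda_n(t_0v)\le1$, and Lemma 3(a) gives $\Lambda_n(v)\le t_0^{-2}$. ∎

**Theorem 1 (Parameter Convergence).** Under Assumptions 1–3, almost surely $\rho_n\to0$ and

$$\|\theta_{n+1}-\theta\|=O(\rho_n).$$

*Proof.* The functions $\bar\Lambda_n$ are continuous and increase to infinity at every point of the unit sphere. By compactness, $\mu_n:=\min_{\|v\|=1}\bar\Lambda_n(v)\to\infty$. By Lemma 3(a), $\bar\Lambda_n$ is nondecreasing along rays, and $\bar\Lambda_n(v)\ge\mu_n\|v\|^2$ for $\|v\|\le1$. So $\rho_n\le\mu_n^{-1/2}$ once $\mu_n>1$.

Fix $c\ge0$, take $C$ from Proposition 1(ii), and let $n$ be so large that $\mu_n>C$. If $J_n(\beta)\le c$, the associated $v$ cannot be a unit vector, so $v=\theta-\beta$. Lemma 3(a) gives $\bar\Lambda_n(C^{-1/q}v)\le1$. Therefore

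$$J_n(\beta)\le c\ \Longrightarrow\ \|\beta-\theta\|\le C^{1/q}\rho_n.\tag{16}$$

Take $c=\sup_nJ_n(\theta)$ and use $J_n(\theta_{n+1})\le J_n(\theta)$. ∎

**Theorem 2 (Set Convergence).** Under Assumptions 1–3, for almost every $\omega$ there is a finite $n_0(\omega)$ such that

$$H_{n+1}=H^*\qquad\text{for all }n\ge n_0(\omega).$$

Moreover, $\|\beta_{n+1}-\theta\|=O(\rho_n)$ a.s.

*Proof.* Fix an integer $i$. By Theorem 1 and (16), both $\theta_{n+1}$ and the set $\{J_n\le i\}$ lie within $O(\rho_n)$ of $\theta$. So $i_n\ge i$ for large $n$, and hence $i_n\to\infty$ and $\alpha_{n+1}\to0$.

By Proposition 1(i), eventually $J_n(\theta)\le i_n$. The definition of $i_n$ then gives $\|\theta_{n+1}-\theta\|<\alpha_{n+1}$. Every coordinate in $H^*$ is therefore set to zero. For $l\notin H^*$ and large $n$,
$$|\theta_{n+1}(l)|>|\theta(l)|-\alpha_{n+1}>\alpha_{n+1},$$
so that coordinate is kept. Thus $H_{n+1}=H^*$ and $\|\beta_{n+1}-\theta\|\le\|\theta_{n+1}-\theta\|$. ∎

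For $q=2$ the result can be stated with eigenvalues. Let
$$\lambda_n^{[s]}=\min_{|A|\le s}\lambda_{\min}\Big(\sum_{k\in[n]\setminus A}\varphi_k\varphi_k^T\Big).$$

**Corollary 1.** Let $q=2$ and let Assumptions 1 and 2 hold.

(i) If $L_n+m_n=o\big(\lambda_n^{[\kappa m_n]}\big)$ a.s., then set convergence holds and
$$\|\beta_{n+1}-\theta\|^2=O\Big((L_n+m_n)\big/\lambda_n^{[\kappa m_n]}\Big)\quad\text{a.s.}$$

(ii) Suppose that, almost surely, (1) holds, $L_n=O(\log(R_n+m_n))$, and $m_n\max_{k\le n}(1+\|\varphi_k\|^2)=o(\lambda_{\min}^n)$. Then set convergence holds and

$$\|\beta_{n+1}-\theta\|=O\Bigg(\sqrt{\frac{\log R_n+m_n}{\lambda_{\min}^n}}\Bigg)\quad\text{a.s.}$$

*Proof.* For (i), note that $\Lambda_n(v)\ge\|v\|^2\lambda_n^{[\kappa m_n]}/(L_n\vee m_n)$ and apply Theorem 2. For (ii), use $\lambda_n^{[\kappa m_n]}\ge\lambda_{\min}^n-\kappa m_n\max_{k\le n}\|\varphi_k\|^2$. ∎

**Remark 3.** With $m_n=0$ and $L_n=1\vee\lceil\log R_n\rceil$, part (ii) gives the conclusions of Theorems 1 and 2 and Corollary 1 of [4] under the same hypotheses.

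Thresholded LS itself does not extend to any budget $m_n\to\infty$. If $\varphi_n\ne0$, some coordinate of the LS estimate is a nonconstant affine function of $\tilde y_{n+1}$. A single false output can give that coordinate any value and so make $H_{n+1}\ne H^*$. Such a budget allows this infinitely often.

### B. Necessity of the condition on the outliers

In this subsection $q=\gamma/(\gamma-1)$. The construction below applies, at each step, the two-point perturbation familiar from lower bounds in robust mean estimation (see [6, Sec. 3.2.1] and its references). It then shares the altered records between two systems, as in the classical breakdown-point argument.

**Theorem 3 (Impossibility).** Let system (2) satisfy Assumption 1, and let $m_n\to\infty$ a.s. Suppose there are a nonrandom $v\ne0$ and a constant $\kappa'\in[0,2)$ such that, with positive probability,

$$\min_{|A|\le\kappa'm_n}\ \sum_{k\in[n]\setminus A}|\varphi_k^Tv|^q=O(m_n).\tag{17}$$

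Then, on an extension of the probability space, there is a second system with the following properties.

- It has the same regressors and satisfies Assumption 1 with the same $\gamma$.
- Its parameter has a different zero set.
- The outputs of the two systems can be falsified, each within the budget in (6), so that with positive probability their records agree at all times.

Consequently, no algorithm achieves almost sure set convergence for both systems.

*Proof.* Multiplying $v$ by a nonzero scalar preserves (17). We may therefore assume that $\theta+v$ and $\theta$ have different zero sets. Choose a constant $C\ge1$ and an event $E$ of positive probability on which the left side of (17) is at most $Cm_n$ for all large $n$. Put

$$u_k=\varphi_k^Tv,\qquad \eta=\frac{2-\kappa'}{2C},\qquad \pi_k=1\wedge\eta|u_k|^q.$$

Let $U_k$ be i.i.d. uniform on $(0,1)$ and independent of $\mathcal F$, and adjoin $U_1,\dots,U_k$ to $\mathcal F_k$. Define

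$$\chi_k=1\{U_{k+1}<\pi_k\},\qquad w'_{k+1}=w_{k+1}-u_k+\chi_ku_k/\pi_k,$$

where the last term is zero if $u_k=0$. Then $\mathbb E_kw'_{k+1}=0$. If $\pi_k\in\{0,1\}$, then $w'_{k+1}=w_{k+1}$. Otherwise $|u_k|<\eta^{-1/q}$ and, because $q(\gamma-1)=\gamma$,

$$\mathbb E_k|\chi_ku_k/\pi_k|^\gamma=|u_k|^\gamma\pi_k^{1-\gamma}=\eta^{1-\gamma}.$$

So $y'_{k+1}=\varphi_k^T(\theta+v)+w'_{k+1}$ satisfies Assumption 1. Moreover, $y'_{k+1}=y_{k+1}$ unless $\chi_k=1$.

On $E$, for large $n$,
$$\sum_{k\le n}\pi_k\le(\kappa'+\eta C)m_n=(1+\kappa'/2)m_n.$$
Lévy's extension of the Borel–Cantelli lemma [14, Sec. 12.15] gives $\sum_{k\le n}\chi_k=(1+o(1))\sum_{k\le n}\pi_k+O(1)$ a.s. Since $1+\kappa'/2<2$, we obtain $\sum_{k\le n}\chi_k\le2m_n$ for all large $n$, a.s. on $E$.

On $E$, form a common record by reporting $y_{k+1}$ and $y'_{k+1}$ alternately at the times when $\chi_k=1$, and their common value at other times. For large $n$ it differs from either system in at most $m_n$ places. Outside $E$, leave both records unaltered. ∎

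**Corollary 2 (Exact Characterization).** Let the regressors be nonrandom, bounded and correctly recorded. Let $m_n\le n$ be nonrandom, with $n^{1-q/2}(\log n)^{q/2}=O(m_n)$. Some algorithm achieves almost sure set convergence for every $\theta$, every noise satisfying Assumption 1 with the given $\gamma$, and every falsification within the budget if and only if

$$\limsup_{n\to\infty}\frac1{m_n}\sum_{k\le n}|\varphi_k^Tv|^{\gamma/(\gamma-1)}=\infty\qquad\text{for every }v\ne0.\tag{18}$$

In that case Algorithm 1 does so.

*Proof.* Necessity is Theorem 3 with $\kappa'=0$. For sufficiency take $L_n=\lceil\log(R_n+n)\rceil=O(\log n)$, and suppose that $\sup_n\Lambda_n(v)\le K<\infty$ for some $v\ne0$. Split $\sum_{k\le n}|\varphi_k^Tv|^q$ into three parts according to (5).

- The deleted indices contribute $O(m_n)$, by boundedness.
- The retained indices where the second entry of the minimum is active contribute at most $Km_n$.
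- By Hölder's inequality, the others contribute at most $n^{1-q/2}(KL_n)^{q/2}=O(m_n)$.

This contradicts (18). So Assumption 3 holds, and Theorem 2 applies. ∎

**Remark 4.** Assumption 3 would not be sufficient with a deletion constant $\kappa<2$. Take $r=1$, $\varphi_k=k$, $L_n$ of order $\log n$, and $m_n=\lceil n/\kappa'\rceil$ with $\kappa\vee1<\kappa'<2$. Then (5) tends to infinity for every $v\neq0$, while the left side of (17) is zero. Section V shows that the exponent $q$ cannot be lowered either.

Theorem 3 concerns the term of (5) that involves $m_n$. The term with $L_n$ is the logarithmic cost already present in (1), and we do not claim that it is necessary for every regressor sequence.

### C. Comparison of conditions for consistency

**Table I. Conditions for consistency**

| Method | Regressors | False records | Condition on the regressors |
|---|---|---|---|
| Weighted LASSO [2] | adapted | none | $\frac{R_n}{\lambda_{\min}^n}\sqrt{\frac{\log R_n}{\lambda_{\min}^n}}\to0$ |
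| Thresholded LS [4] | adapted | none | $\log R_n=o(\lambda_{\min}^n)$ |
| Trimmed regression [6] (error bounds) | i.i.d. | $o(n)$ | small-ball condition |
| Algorithm 1, $q=2$ | adapted, bounded | $o(\lambda_{\min}^n)$ | $\log R_n=o(\lambda_{\min}^n)$ |
| Algorithm 1 | adapted | $m_n$ | $\sup_n\Lambda_n(v)=\infty$ for all $v\ne0$ |

The conditions in [2] and [4] depend only on the information matrix. Corollary 2 shows that with outliers a different sum matters. Since $\gamma/(\gamma-1)<2$, many weak measurements resist corruption better than a few strong ones of the same total energy. The bandit bounds in [11], [12] do not apply here, because they grow with the sizes of the outliers, on which Assumption 2 places no restriction.

## IV. Practical Applications

Consider a Hammerstein system with input $\zeta_k$ and basis functions $g_j$:

$$y_{k+1}=\sum_{i=1}^{p_1}a_iy_{k+1-i}+\sum_{i=1}^{p_2}\sum_{j=1}^{p_3}d_{ij}\,g_j(\zeta_{k+1-i})+w_{k+1}.\tag{19}$$

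Each $d_{ij}$ is the product of a coefficient of the linear part and a coefficient of the nonlinearity. Stacking the $a_i$ and $d_{ij}$ into $\theta$ gives (2), and $H^*$ shows which basis functions are inactive.

One false sensor reading enters at most $p_1+p_2+1$ records, including their regressors. A bound on the number of false readings therefore supplies $m_n$.

**Assumption 4.** The polynomial $1-\sum_ia_is^i$ has no zero in $|s|\le1$. The inputs are i.i.d. with $\mathbb Eg_j^2(\zeta_1)<\infty$ for all $j$, and $\liminf_n\lambda_{\min}^n/n>0$ a.s.

Conditions on the input that ensure the last property are studied in [15].

**Proposition 2.** Let Assumptions 1 and 4 hold, and let at most $m_n=o(n)$ of the first $n$ records be false. With $q=\gamma/(\gamma-1)$ and $L_n=\lceil2\log(n+1)\rceil$, Algorithm 1 achieves set convergence, and

$$\|\beta_{n+1}-\theta\|=O\Big(\sqrt{\log n/n}+(m_n/n)^{1-1/\gamma}\Big)\quad\text{a.s.}$$

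*Proof.* Call a nonnegative sequence $s_k$ *spread* if $\sum_{k\le n}s_k=O(n)$ and

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac1n\max_{A\subset[n],\,|A|\le\eta n}\sum_{k\in A}s_k=0.$$

The sequence $g_j^2(\zeta_k)$ is a.s. spread, by the strong law applied to $(g_j^2(\zeta_k)-K)_+$ for each integer $K\ge0$. For $2<\gamma'<\gamma$, the martingale strong law [16, Thm. 2.18] gives $\sum_{k\le n}|w_{k+1}|^{\gamma'}=O(n)$ a.s. By Hölder's inequality, $w_k^2$ is also spread.

The property is preserved by sums, shifts, domination, and convolution with a geometrically decaying kernel. Stability and the Cauchy–Schwarz inequality therefore show that $\|\varphi_k\|^2$ is spread. In particular $R_n=O(n)$, so Assumption 2 holds.

By Assumption 4, there are then random $\eta,c>0$ with $\lambda_n^{[\eta n]}\ge c^2n$ for large $n$. For each unit $v$, more than $\eta n$ indices must satisfy $|\varphi_k^Tv|\ge c$, since otherwise deleting them would leave a sum below $c^2n$. As $m_n=o(n)$, for large $n$ and all $v$,

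$$\Lambda_n(v)\ge\tfrac12\eta n\,f_n(c\|v\|).$$

This gives Assumption 3 and $\rho_n=O\big(\sqrt{L_n/n}+(m_n/n)^{1/q}\big)$. Theorem 2 completes the proof. ∎

The second term has the order that is optimal already for estimating a mean from contaminated i.i.d. data with $\gamma$ moments [6, Sec. 3.2.1].

## V. A Closed-Loop Example

We now determine the outlier threshold analytically for a system without persistent excitation.

**Example 1.** Let Assumption 1 hold, let $q=\gamma/(\gamma-1)$, and let

$$\varphi_k=\phi_k+k^{-a}e_k,\qquad 0<a<\tfrac12.$$

Here $\phi_k$ is any feedback signal with $\|\phi_k\|=O(k^d)$ a.s. for a known $d\ge0$. It satisfies $\phi_k^Tv_0=0$ for a fixed $v_0\ne0$, as happens under a linear feedback law. The dither $e_k$ is uniform on $\{-1,1\}^r$ and independent of $\phi_1,\dots,\phi_k,e_1,\dots,e_{k-1}$. Take $L_n=\lceil(2d+2)\log(n+1)\rceil$. Then the following hold.

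(i) If $m_n=o(n^{1-aq})$, Algorithm 1 achieves set convergence under every falsification within the budget, and
$$\|\beta_{n+1}-\theta\|=O\Big(n^a\big[\sqrt{\log n/n}+(m_n/n)^{1/q}\big]\Big)\quad\text{a.s.}$$

(ii) If $\liminf_nm_n/n^{1-aq}>0$, no algorithm guarantees set convergence.

*Proof.* A unit vector $x$ has a coordinate $l$ with $|x(l)|\ge r^{-1/2}$. Flipping $e_k(l)$ changes $\varphi_k^Tx$ by at least $2k^{-a}r^{-1/2}$. So, given the earlier regressors, $|\varphi_k^Tx|\ge k^{-a}r^{-1/2}$ with probability at least $1/2$. Apply Lemma 2(ii) with the filtration generated by the earlier regressors. It shows that this happens for at least $n/8$ indices $k\le n$, except with probability $e^{-n/8}$.

Take a union bound over an $n^{-d-1}$-net of the unit sphere, which has polynomial size, and use the Borel–Cantelli lemma. Passing from the net to the sphere changes $\varphi_k^Tx$ by $O(1/n)$. Almost surely, for large $n$ and every $v$, at least $n/8$ indices therefore satisfy $|\varphi_k^Tv|\ge n^{-a}\|v\|/(2\sqrt r)$. In case (i) we have $m_n=o(n)$, so eventually

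$$\Lambda_n(v)\ge\frac n{16}\,f_n\Big(\frac{n^{-a}\|v\|}{2\sqrt r}\Big).$$

The right side tends to infinity for $v\ne0$, and it yields the stated bound on $\rho_n$. Theorem 2 proves (i).

For (ii), note that $\sum_{k\le n}|\varphi_k^Tv_0|^q=O(n^{1-aq})=O(m_n)$ and apply Theorem 3. ∎

The same estimates show that $\lambda_{\min}^n$ has order $n^{1-2a}$. For instance, if $\gamma=5$ and $a=2/5$, then $\lambda_{\min}^n$ has order $n^{1/5}$. Yet any $o(\sqrt n)$ outliers can be tolerated, while $c\sqrt n$ outliers cannot, for any $c>0$.

For $m_n=\lceil n^{1-aq}\rceil$, the last displayed bound shows that Assumption 3 would hold if $q$ were replaced by any smaller exponent. By (ii), the exponent $\gamma/(\gamma-1)$ is thus the best possible.

## VI. Conclusion

We have extended finite-time identification of the zero elements from clean data under the Lai–Wei condition to data with arbitrary outliers, with the same noise assumption and arbitrary feedback. The outliers enter the rate additively. Their tolerable number is governed by the sums $\sum_k|\varphi_k^Tv|^{\gamma/(\gamma-1)}$ after deleting about $2m_n$ terms, and both the exponent and the constant are sharp. Two questions remain open: whether a recursive algorithm can reach the same threshold, and what the exact condition is for budgets smaller than those in Corollary 2.
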